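# The Bruni–Koch identifiability theorem fails in general but holds for nondecreasing variance functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruni and Koch stated in 1985 that, under a separation condition, a continuous mixture of Gaussian densities determines its mixing distribution and its unknown mean and variance functions. The statement is false, as Nguyen and Nguyen showed in 2026, so it has no proof at full strength. We recall a short counterexample. We then give a short proof of the statement, for scalar mixtures over a compact interval, under the additional assumption that the variance functions are nondecreasing. The parameter functions need only be continuous. One turning point in one variance function can destroy uniqueness, and so can signed mixing measures. Continuous dependence on compact classes of such functions follows, as does a multidimensional version for strictly increasing covariances.

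*Key words and phrases.* Identifiability, Gaussian mixtures, heat equation, maximum principle.

## 1. Problem statement

Let $N(x;m,v)$ be the Gaussian density with mean $m$ and variance $v$, and let $D$ be a compact interval. We study the equation

$$f(x)=\int_D N(x;\lambda(y))\,\mu(dy),\qquad x\in\mathbb R. \tag{1.1}$$

The density $f$ is given. The unknowns are the probability measure $\mu$ and the curve $\lambda=(\lambda_1,\lambda_2):D\to\mathbb R\times(0,\infty)$ of means and variances.

The main result of Bruni and Koch [1, Theorem 1] concerns injective $C^1$ curves $\lambda,\lambda'$ that satisfy the separation condition

$$\lambda(y)=\lambda'(y')\ \Longrightarrow\ y=y'. \tag{1.2}$$

(Primes never denote derivatives.) It asserts that if $(\lambda,\mu)$ and $(\lambda',\mu')$ give the same $f$, then $\mu=\mu'$ and $\lambda=\lambda'$ $\mu$-a.e.

**This assertion is false.** Nguyen and Nguyen [5, Proposition 5.1 and Remark 5.3] disproved it and located the gap in the induction step of the lemma of [1]. The following example is their parabola with a source point [5, Corollary 5.6], written in the setting of [1]. Take

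$$D=[-1,1],\qquad \lambda(y)=(y,2),\qquad \lambda'(y)=(y,1+y^2).$$

Condition (1.2) holds. Indeed, both curves belong to the class $\lambda_1(y)=y$ offered as an example in [1, Section 2]. Let $B$ be a standard Brownian motion and put $\tau=\inf\{t:t+B_t^2=1\}$, so that $\tau\le 1$. By the strong Markov property, $B_2$ is Gaussian conditionally on the path up to $\tau$, with mean $B_\tau$ and variance $2-\tau=1+B_\tau^2$. If $\mu'$ is the law of $B_\tau$, it follows that

$$N(x;0,2)=\int_D N(x;y,1+y^2)\,\mu'(dy). \tag{1.3}$$

The left side is the mixture given by $\lambda$ and $\mu=\delta_0$. Yet $\lambda(0)\ne\lambda'(0)$, and $\mu'\{0\}\le P(B_1=0)=0$. Both conclusions fail. Passing one smooth injective curve through the parabolic arc and the point $(0,2)$ shows that they cannot be saved by assuming that the curve is known.

We therefore prove less than was claimed in [1]. We show that the assertion holds when $\lambda_2$ and $\lambda_2'$ are nondecreasing. In (1.3), $\lambda_2$ is constant and $\lambda_2'$ turns just once, so the added hypothesis cannot be relaxed to allow one turning point.

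As to earlier work, Teicher proved that finite Gaussian mixtures are identifiable [7] and that unrestricted ones are not [6]. Le, Bariletto, Rinaldo and Ho [4] used the heat equation to obtain nonidentifiability on parameter sets with interior points. The closest work is [5], which studies the compact sets of pairs $(m,v)$ on which mixing measures are identifiable. It shows in particular that every continuous graph $m=r(v)$ is such a set. That result concerns one prescribed curve, whereas (1.1) requires the comparison of two. The union of our two curves need not be an identifiable set (Section 4(a)), and we have to use the fact that each curve carries a positive measure. To our knowledge the resulting uniqueness theorem is new.

The proof studies the function left over when a fixed amount of variance is removed from the difference of the two mixtures. Section 2 shows that this function is supported between the two curves and obeys a maximum principle. The function and its localization appear, as the adjoint heat potential, in [5, Section 3.2]. Related continuation in the space variable underlies the Runge theorem for the heat equation [3]. We prove the form we need directly and use no result of [1] or [5]. Section 3 deduces uniqueness and continuity. Section 4 tests the remaining hypotheses and treats vector observations.

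## 2. Notation and preliminary results

Write $T(\lambda,\mu)$ for the right side of (1.1), and $\mathcal P(D)$ for the probability measures on $D$. Let

$$\Lambda^\uparrow=\{\lambda:D\to\mathbb R\times(0,\infty)\ :\ \lambda\text{ is continuous and injective, and }\lambda_2\text{ is nondecreasing}\}.$$

We draw the mean $m$ horizontally and the variance $v$ vertically. For $\lambda\in\Lambda^\uparrow$ and $c\in\mathbb R$, set

$$g(c)=\lambda_1\big(\max\{y:\lambda_2(y)\le c\}\big),$$

where the maximum of the empty set is the left endpoint of $D$. The function $g$ is right continuous and has left limits. If the curve meets the line $v=c$, it does so in the segment from $m=g(c-)$ to $m=g(c)$, which it traverses in that direction. The segment may be a point. Define $g'$ from $\lambda'$ in the same way.

Call $\lambda,\lambda'\in\Lambda^\uparrow$ *compatible* if they traverse no nondegenerate horizontal segment in opposite directions. Condition (1.2) implies compatibility, since it makes the two curves visit their common points in the same order.

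For the rest of this section, $\lambda,\lambda'\in\Lambda^\uparrow$ are compatible and $T(\lambda,\mu)=T(\lambda',\mu')$. Let $\nu=\lambda_*\mu$ and $\nu'=\lambda'_*\mu'$ be the image measures in the $(m,v)$ plane, and put $\sigma=\nu-\nu'$. Taking Laplace transforms of the two mixtures gives

$$\int e^{zm+z^2v/2}\,d\sigma=0,\qquad z\in\mathbb C. \tag{2.1}$$

For $c\in\mathbb R$ define the integrable function

$$u_c(x)=\int_{v>c}N(x;m,v-c)\,d\sigma .$$

By (2.1), its Laplace transform $\hat u_c(z)=\int e^{zx}u_c(x)\,dx$ has two expressions:

$$\hat u_c(z)=\int_{v>c}e^{zm+z^2(v-c)/2}\,d\sigma=-\int_{v\le c}e^{zm-z^2(c-v)/2}\,d\sigma. \tag{2.2}$$

We use the Paley–Wiener–Schwartz theorem [2, Theorem 7.3.1] in the following form. An entire function bounded by $Ce^{K|\operatorname{Re}z|}$ is the Laplace transform of a distribution supported in $[-K,K]$.

**Lemma 1.** *The function $u_c$ vanishes a.e. outside the interval with endpoints $g(c)$ and $g'(c)$. If $\nu\{c<v<d\}=0$ for some $d>c$, then $u_c=0$ a.e.*

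*Proof.* Let $|m|\le K$ on both curves. Use the first integral in (2.2) when $\operatorname{Re}z^2\le0$, and the second otherwise. This gives $|\hat u_c(z)|\le 2e^{K|\operatorname{Re}z|}$, so $u_c$ vanishes a.e. outside $[-K,K]$.

Let $x_0\ne g(c)$. By right continuity there is $\eta>0$ such that every point of $\lambda(D)$ with $v>c$ satisfies $v-c\ge\eta$ or $|m-x_0|\ge\eta$. For complex $x$ with $|x-x_0|<\eta/3$, the second alternative gives $\operatorname{Re}(x-m)^2\ge\eta^2/3$. In either case $N(x;m,v-c)$ is bounded uniformly in $x$, $m$ and $v$.

Hence the contribution of $\nu$ to $u_c$ is real analytic off the point $g(c)$. It is analytic everywhere if $\nu\{c<v<d\}=0$. Likewise, the contribution of $\nu'$ is analytic off $g'(c)$. Both claims follow by analytic continuation from $|x|>K$. $\square$

Now put

$$F_c(x)=\int_{-\infty}^xu_c,\qquad G_c(x)=-\int_x^\infty u_c,\qquad w_c=\min(F_c,G_c).$$

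These functions are continuous. The difference $F_c-G_c$ is the constant $M_c=\hat u_c(0)$, so $w_c$ coincides on the whole line with $G_c$ if $M_c\ge 0$, and with $F_c$ if $M_c\le0$. By Lemma 1,

$$F_c(x)=0\ \text{ for }x\le\min(g(c),g'(c)),\qquad G_c(x)=0\ \text{ for }x\ge\max(g(c),g'(c)). \tag{2.3}$$

The next lemma is a parabolic maximum principle. It says that when the positive source $\nu$ lies on the right, $u_c$ cannot have positive mass to the left of a point and negative mass to its right.

**Lemma 2.** *If $g'(c)<g(c)$, then $w_c\le0$.*

*Proof.* Let $e(c)=\max_x w_c(x)$ if $g'(c)<g(c)$, and $e(c)=0$ otherwise. By (2.3) the maximum exists and is nonnegative. We show that $e$ vanishes.

Let $\Phi$ be the standard Gaussian distribution function, and let $P_t$ denote convolution with $N(\cdot\,;0,t)$. For $c<d$ the definitions give

$$\begin{aligned}
F_c(x)&=P_{d-c}F_d(x)+\int_{c<v\le d}\Phi\Big(\frac{x-m}{\sqrt{v-c}}\Big)\,d\sigma,\\
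G_c(x)&=P_{d-c}G_d(x)-\int_{c<v\le d}\Phi\Big(\frac{m-x}{\sqrt{v-c}}\Big)\,d\sigma.
\end{aligned}\tag{2.4}$$

(i) *If $e(c)>0$, then $e(c)\le e(d)+o(d-c)$ as $d\downarrow c$.*

By (2.3), $e(c)=w_c(x)$ for some $x$ with $g'(c)<x<g(c)$. For some $\eta>0$ and all $d>c$ close to $c$, we have $g'(d)<g(d)$, and in the strip $c<v\le d$ we have $m\ge x+\eta$ on $\lambda(D)$ and $m\le x-\eta$ on $\lambda'(D)$.

Discard the nonpositive contribution of $\nu'$ from the first integral term in (2.4), and that of $\nu$ from the second. Each term, taken with its sign, is then at most $\Phi(-\eta/\sqrt{d-c})$. One of $F_d,G_d$ equals $w_d$ and so is everywhere at most $e(d)$. Therefore
$$e(c)\le e(d)+\Phi(-\eta/\sqrt{d-c}).$$

(ii) *For every $d$, $\limsup_{c\uparrow d}e(c)\le e(d)$.*

If $g(d-)<g'(d-)$, then $e$ vanishes just below $d$. Assume therefore that $g'(d-)\le g(d-)$, and set

$$F(x)=F_d(x)+\sigma\{v=d,\ m<x\},\qquad G(x)=G_d(x)-\sigma\{v=d,\ m\ge x\}.$$

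By (2.4), the functions $F_c-P_{d-c}F$ and $G_c-P_{d-c}G$ are bounded in absolute value by $|\sigma|\{c<v<d\}$, which tends to $0$ as $c\uparrow d$. Since $F-G$ is constant, it suffices to show that $\min(F,G)\le e(d)$ outside a countable set.

Let $x$ be a continuity point of $F$ other than $g(d),g'(d),g(d-),g'(d-)$. Then $F_c(x)\to F(x)$ and $G_c(x)\to G(x)$. So (2.3) gives $F(x)=0$ if $x<g'(d-)$, and $G(x)=0$ if $x>g(d-)$.

There remains the case $g'(d-)<x<g(d-)$. Here

$$x<g(d)\ \Rightarrow\ F(x)\le F_d(x),\qquad\qquad x>g'(d)\ \Rightarrow\ G(x)\le G_d(x),$$

because at height $d$ the curve $\lambda$ lies to the right of $x$ under the first hypothesis, and $\lambda'$ lies to its left under the second. At least one hypothesis holds, since otherwise the two curves would pass through $(x,d)$ in opposite directions. If both hold, then $\min(F(x),G(x))\le w_d(x)\le e(d)$. If only the first holds, then $F_d(x)=0$ by (2.3). If only the second holds, then $G_d(x)=0$. This proves (ii).

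To finish, choose $b$ so that both curves lie below the line $v=b-1$. Then $e=0$ on $[b-1,\infty)$. If $e$ is not identically zero, the set $\{c<b:e(c)\ge\varepsilon(b-c)\}$ is nonempty for some $\varepsilon>0$. Its supremum $c$ is at most $b-1$ and, by (ii), belongs to the set. Hence $e(c)>0$, and $e(c)-e(d)>\varepsilon(d-c)$ for $c<d<b$. This contradicts (i). $\square$

## 3. Main results

**Theorem 1.** *Let $\lambda,\lambda'\in\Lambda^\uparrow$ and $\mu,\mu'\in\mathcal P(D)$ satisfy $T(\lambda,\mu)=T(\lambda',\mu')$.*

*(a) If $\lambda,\lambda'$ are compatible, then $\lambda_*\mu=\lambda'_*\mu'$.*

*(b) If $\lambda,\lambda'$ satisfy (1.2), then $\mu=\mu'$ and $\lambda=\lambda'$ $\mu$-a.e.*

*Proof.* (a) We first show that $u_c=0$ in $L^1$ for every $c$. Suppose not. For each $z$, the function $c\mapsto\hat u_c(z)$ is right continuous, and in particular so is $M_c$. Hence there is an open interval $J$ on which $u_c\ne0$ and $M_c$ does not take both signs. Exchanging the two pairs if necessary, assume $M_c\ge0$ on $J$.

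By Lemma 1, $g\ne g'$ on $J$. The reflection $m\mapsto-m$ preserves the hypotheses and leaves $M_c$ unchanged. After reflecting if necessary and shrinking $J$, we may therefore assume that

$$g'\le\alpha<\beta\le g\quad\text{on }J$$

for some constants $\alpha,\beta$. At heights in $J$, then, $\nu$ is carried by $m\ge\beta$ and $\nu'$ by $m\le\alpha$.

Fix $c\in J$. Lemma 2 gives $G_c=w_c\le0$. Integrating by parts,

$$\hat u_c(z)=-z\int e^{zx}G_c(x)\,dx\ge0,\qquad z>0.$$

By the second expression in (2.2), this means that

$$\int_{v\le c}e^{zm-z^2(c-v)/2}\,d\nu\ \le\ \int_{v\le c}e^{zm-z^2(c-v)/2}\,d\nu'. \tag{3.1}$$

Let $z$ be large. The integrand on the right is at most $e^{\alpha z}$: for $v\in J$ because $m\le\alpha$, and below $J$ because $m$ is bounded and $c-v$ is bounded away from $0$. The integrand on the left is at least $e^{\beta z-1/2}$ when $c-z^{-2}\le v\le c$. Thus

$$\nu\{c-z^{-2}\le v\le c\}\le e^{1/2-(\beta-\alpha)z}=o(z^{-2}).$$

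So the distribution function $c\mapsto\nu\{v\le c\}$ is continuous on $J$ and has left derivative zero at every point of $J$. It is therefore constant there. The second claim of Lemma 1 now gives $u_c=0$ for $c\in J$, a contradiction.

We have shown that $\hat u_c=0$ for all $c$. Taking $z=i\xi$ with $\xi$ real,

$$\int_{v>c}e^{i\xi m-\xi^2v/2}\,d\sigma=0\qquad\text{for all }c.$$

Hence the complex measure $e^{i\xi m-\xi^2v/2}\sigma$ has zero $v$-marginal. Integrating $e^{\xi^2v/2+i\theta v}$ against it gives $\int e^{i(\xi m+\theta v)}d\sigma=0$ for all real $\xi,\theta$. So $\sigma=0$.

(b) The curves are compatible, so by (a) the measure $\lambda_*\mu$ is carried by $\lambda'(D)$. For $\mu$-a.e. $y$ there is thus a $y'$ with $\lambda(y)=\lambda'(y')$, and (1.2) forces $y'=y$. So $\lambda=\lambda'$ $\mu$-a.e. Then $\lambda'_*\mu=\lambda_*\mu=\lambda'_*\mu'$, and $\mu=\mu'$ because $\lambda'$ is a homeomorphism onto its image. $\square$

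**Remark.** The substitution $y\mapsto-y$ gives the same theorem for two nonincreasing variance functions. Suppose instead that one is nondecreasing and the other nonincreasing, and that the curves share no nondegenerate horizontal segment. Reversing one parametrization gives the conclusion of (a). Under (1.2), the conclusion of (b) then follows as above.

Continuous dependence follows by the compactness argument of [1, Theorem 2].

**Theorem 2.** *Let $\Lambda\subset\Lambda^\uparrow$ be compact for uniform convergence, and let every two of its members satisfy (1.2). Let $(\lambda^n,\mu^n)$ and $(\lambda,\mu)$ belong to $\Lambda\times\mathcal P(D)$. If $T(\lambda^n,\mu^n)\to T(\lambda,\mu)$ pointwise, then $\mu^n\to\mu$ weakly and $\lambda^n\to\lambda$ uniformly on the support of $\mu$.*

*Proof.* Every subsequence has a further subsequence converging to some $(\lambda',\mu')\in\Lambda\times\mathcal P(D)$. Along it $N(x;\lambda^n(\cdot))\to N(x;\lambda'(\cdot))$ uniformly for each $x$, so $T(\lambda',\mu')=T(\lambda,\mu)$. Theorem 1(b) gives $\mu'=\mu$ and $\lambda'=\lambda$ $\mu$-a.e. By continuity, $\lambda'=\lambda$ on the support of $\mu$. $\square$

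Without (1.2), one can only ask for uniqueness up to a change of variable.

**Theorem 3.** *Let $\lambda,\lambda'\in\Lambda^\uparrow$ and $\mu,\mu'\in\mathcal P(D)$. Suppose that $\lambda_1$ and $\lambda_1'$ are both nondecreasing, or that one of $\lambda_2,\lambda_2'$ is strictly increasing. If $T(\lambda,\mu)=T(\lambda',\mu')$, there is a unique homeomorphism $h$ from the support of $\mu$ onto that of $\mu'$ such that $\lambda'\circ h=\lambda$ and $h_*\mu=\mu'$.*

*Proof.* Either assumption makes the curves compatible, so $\lambda_*\mu=\lambda'_*\mu'$. The curves map the supports of $\mu$ and $\mu'$ homeomorphically onto the support of this measure. The required map is $h=(\lambda')^{-1}\circ\lambda$. $\square$

**Remark.** For componentwise nondecreasing curves this replaces [1, Theorem 3], whose proof relies on the false statement. That theorem also asserts that $h$ is a monotone bijection of all of $D$, which can fail. Take $D=[0,2]$, $\lambda(y)=(y,1)$, $\lambda'(y)=(y-1,1)$, $\mu=\delta_0$ and $\mu'=\delta_1$. Then $h$ must send an endpoint of $D$ to an interior point.

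## 4. Additional results

**(a) *Signed measures.*** For a positive integer $k$, let $\sigma_k$ be the signed measure on the boundary of the rectangle $[0,\pi]\times[1,2]$ with the following densities with respect to length:

| top | bottom | left | right |
|---|---|---|---|
| $e^{k^2}\sin km$ | $-e^{k^2/2}\sin km$ | $-\frac k2e^{k^2v/2}$ | $(-1)^k\frac k2e^{k^2v/2}$ |

For real $z$,

$$\int_0^\pi e^{zm}\sin km\,dm=\frac{k\,(1-(-1)^ke^{\pi z})}{z^2+k^2},\qquad \int_1^2e^{(z^2+k^2)v/2}\,dv=\frac{2\,\big(e^{z^2+k^2}-e^{(z^2+k^2)/2}\big)}{z^2+k^2}.$$

Substitution shows that $\sigma_k$ satisfies (2.1), so its Gaussian mixture is zero.

Let $\lambda$ run along the bottom and up the right side, and let $\lambda'$ run up the left side and along the top. These curves belong to $\Lambda^\uparrow$ and meet only at their endpoints, so they satisfy (1.2). They can be made $C^1$ by letting the speed vanish at the corners. The restriction of $\sigma_1$ to the first curve and that of $-\sigma_1$ to the second have the same mixture.

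Thus Theorem 1 fails for signed measures, and the extension claimed in [1, Section 4(e)] fails even for nondecreasing variances. Moreover, the normalized positive and negative parts of $\sigma_1$ are distinct probability measures on $\lambda(D)\cup\lambda'(D)$ with the same mixture. So Theorem 1 cannot be proved by showing that this union is an identifiable set.

**(b) *Compatibility.*** Let $\lambda$ run along the bottom from left to right, up the right side, and back along the top. Let $\lambda'$ be its mirror image in the line $m=\pi/2$. Both belong to $\Lambda^\uparrow$. The positive part of $\sigma_2$ is carried by $\lambda(D)$ and its negative part by $\lambda'(D)$. These parts have equal mass, by (2.1) at $z=0$, and the same mixture. Hence compatibility cannot be omitted from Theorem 1(a).

**(c) *Vector observations.*** Let $x\in\mathbb R^p$, with $D$ still an interval. Let $\lambda=(m,\Sigma)$ and $\lambda'=(m',\Sigma')$ be continuous, with positive definite covariances. Assume that $\xi^T\Sigma(y)\xi$ and $\xi^T\Sigma'(y)\xi$ are strictly increasing in $y$ for every $\xi$ in some nonempty open set $\Xi$. *Then equality of the mixtures implies $\lambda_*\mu=\lambda'_*\mu'$. Under (1.2) it also implies $\mu=\mu'$ and $\lambda=\lambda'$ $\mu$-a.e.*

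To prove this, realize $Y\sim\mu$ and $Y'\sim\mu'$ as nondecreasing functions of one uniform random variable. Fix $\xi\in\Xi$ and apply Theorem 1(a) to the projected mixtures. It shows that

$$\big(\xi^Tm(Y),\ \xi^T\Sigma(Y)\xi\big)\qquad\text{and}\qquad\big(\xi^Tm'(Y'),\ \xi^T\Sigma'(Y')\xi\big)$$

have the same law. Their second components are nondecreasing functions of the same uniform variable, so they agree a.s. Under the common law the first component is a function of the second, so the first components also agree a.s.

Letting $\xi$ range over a countable dense subset of $\Xi$ gives $\lambda(Y)=\lambda'(Y')$ a.s. Under (1.2) this yields $Y=Y'$ a.s., and both claims follow.

## 5. Concluding remarks

The separation condition (1.2) removes the ambiguity of labelling, but it does not prevent one Gaussian component from being a mixture of others, as (1.3) shows. For scalar mixtures over an interval, nondecreasing variance functions restore the full conclusion of [1, Theorem 1]. Smoothness of the curves plays no part in the proof, while positivity of the mixing measures is indispensable.

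We have not characterized all the classes of curves on which uniqueness holds. Among monotone variance functions satisfying (1.2), one case is left open: one function is nondecreasing, the other is nonincreasing, and the two curves share a horizontal segment.

## References

[1] Bruni, C. and Koch, G. (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. *Ann. Probab.* **13** 1341–1357.

[2] Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin.

[3] Jones, B. F. (1975). An approximation theorem of Runge type for the heat equation. *Proc. Amer. Math. Soc.* **52** 289–292.

[4] Le, D., Bariletto, N., Rinaldo, A. and Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

[5] Nguyen, N. N. and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

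[6] Teicher, H. (1960). On the mixture of distributions. *Ann. Math. Statist.* **31** 55–73.

[7] Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* **34** 1265–1269.
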